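# Globally Convergent Active Set Strategies for Degenerate Linear Constraints, with Iteration Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Byrd and Shultz gave a condition on constraint dropping under which each cluster point of an active set method is a Kuhn-Tucker point, provided the constraints active there are linearly independent. We remove the independence assumption by breaking ties in the ratio test with one generic vector. The objective need only be continuously differentiable. The dropping condition is also relaxed: several constraints may be dropped together, and a drop may directly follow an addition if the subspace residual is a sufficiently small fraction of the most negative multiplier. With a Lipschitz gradient and quantitative versions of the conditions on directions, multipliers and dropping, the methods reach an $\varepsilon$-Kuhn-Tucker point in $O(\varepsilon^{-2})$ iterations when the objective is bounded below, and converge linearly when it is strongly convex. The constants are in general exponential in the problem size. We also show that every cluster point is a Kuhn-Tucker point under Fletcher's dropping rule, given the same tie-breaking and uniformly scaled directions and multiplier residuals.

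## 1. Introduction

An active set method minimizes a smooth function over a polyhedron by holding a working set of constraints as equalities. A constraint enters the working set when it blocks a step, and may leave when its multiplier estimate is negative. Each iteration needs only linear algebra on a subspace, a ratio test and a linesearch. Two things can prevent such a method from finding a Kuhn-Tucker point. It can zigzag, taking ever shorter steps between faces as in the example of Wolfe [21]. At a degenerate point it can also cycle, as the simplex method does in the example of Beale [2].

Byrd and Shultz [6] found a simple remedy for zigzagging. They forbid a drop directly after an addition, and otherwise require one near a subspace stationary point with a negative multiplier. For a continuously differentiable objective and directions satisfying an angle condition, their main theorem states that a cluster point is a Kuhn-Tucker point if its active constraints are linearly independent. Forsgren and Murray [13] later treated Newton methods that drop several constraints at once and obtained second order conditions, again under an independence assumption. Du and Zhang [11] settled the convergence of Rosen's gradient projection method [20] for nondegenerate constraints.

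Convergence without independence is known for methods that solve an inequality constrained subproblem in order to leave a face. Calamai and Moré [7] and Hager and Zhang [15] use projections onto the feasible polyhedron, and Birgin and Martínez [3] obtain complexity bounds for a method that leaves faces by such a subproblem. Another line of work, for example Dembo and Klincewicz [10], chooses the basis at a degenerate point so that the next direction is feasible. The methods considered here do none of this. They see the constraints outside the working set only in the ratio test.

Our main purpose is to prove the theorem of Byrd and Shultz without its nondegeneracy assumption, and for a larger class of dropping rules. The only change to their algorithm is that ties in the ratio test are broken by the perturbation device of Charnes [9]. The linear programming argument for that device does not carry over directly, since the gradient changes and working sets may legitimately recur. We replace it by an inequality. If a working set recurs, the multipliers dropped in the meantime are bounded by a constant times the subspace residuals and the change in the gradient. The constant is independent of the objective and the right hand side.

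This inequality controls zigzagging and cycling together. Under a Lipschitz condition and uniform bounds on the algorithm's choices, it also gives the orders of convergence familiar from gradient projection. We know of no earlier bounds of this kind for working set methods with general directions on arbitrary polyhedra. All results assume exact arithmetic and concern first order conditions only.

Section 2 contains the algorithm and the convergence theorem, and Section 3 the iteration bounds. Section 4 applies the results to the rules of Rosen, Goldfarb, Murtagh and Sargent, and Fletcher.

## 2. A Class of Dropping Rules for Degenerate Constraints

The problem is

$$\min f(x)\quad\text{subject to}\quad a_i^Tx\le b_i,\quad i=1,\dots,m,$$

where $f\in C^1(\mathbb R^n)$ and the columns $a_i$ of $A$ are scaled to have Euclidean norm one. Let $\Omega$ be the feasible set and $I(x)$ the set of constraints active at $x$. Let $\chi(x)$ be the distance from $-\nabla f(x)$ to the cone generated by $\{a_i:i\in I(x)\}$. The Kuhn-Tucker points are the feasible points with $\chi(x)=0$.

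A *working set* is a set $W$ of indices, possibly empty, whose columns $A_W$ are linearly independent. Let $N\le 2^m$ be the number of working sets, and $P_W$ the orthogonal projector onto the null space of $A_W^T$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

To break ties we use a fixed vector $p\in\mathbb R^m$ and auxiliary vectors $y_k\in\mathbb R^n$. The *slack* of constraint $i$ at iteration $k$ is the pair

$$s_k^i=(b_i-a_i^Tx_k,\ p_i-a_i^Ty_k).$$

Pairs are compared in the lexicographic order $\preceq$, and a constraint is *tight* if its slack is $(0,0)$.

**Algorithm 1.**

0) Choose $x_1\in\Omega$, a working set $W_1\subseteq I(x_1)$, and $p\ge0$ with $p_i=0$ for $i\in W_1$. Set $y_1=0$ and $k=1$.

1) Compute multiplier estimates $\lambda_k^i$, $i\in W_k$, and set
$$r_k=g_k+A_{W_k}\lambda_k,\qquad \nu_k=\max\{0,\ \max_i(-\lambda_k^i)\},\qquad e_k=\max\{\|r_k\|,\nu_k\}.$$

2) Let the dropping rule select a possibly empty set $D_k\subseteq W_k$. Set $V_k=W_k\setminus D_k$, and compute $d_k$ with $A_{V_k}^Td_k=0$.

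3) Let $(\bar\alpha_k,\bar\alpha_k')$ be the least of the pairs $s_k^i/(a_i^Td_k)$ with $a_i^Td_k>0$. If there are none, set $\bar\alpha_k=\infty$. Find $\alpha_k\in[0,\min\{1,\bar\alpha_k\}]$ by a linesearch, and set $x_{k+1}=x_k+\alpha_kd_k$.

4) If $\alpha_k<\bar\alpha_k$, the step is *full*: set $\alpha_k'=0$ and $W_{k+1}=V_k$. Otherwise it is *blocked*: set $\alpha_k'=\bar\alpha_k'$, and form a working set $W_{k+1}$ by adding to $V_k$ one or more of the indices attaining the minimum in 3).

5) Set $y_{k+1}=y_k+\alpha_k'd_k$, increase $k$ by one, and return to 1).

**Assumptions.** The constants $\mu,\eta\in(0,1]$ and $\gamma,\rho\in(0,1)$ are fixed.

1. $g_k^Td_k\le-\mu\|P_{V_k}g_k\|\,\|d_k\|$.

2. Along any subsequence on which $x_k$ converges, $d_k\to0$ if and only if $P_{V_k}g_k\to0$.

3. Along any subsequence on which $x_k\to x_*$ and $P_{W_k}\nabla f(x_*)=0$, we have $r_k\to0$.

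4. If $D_k\ne\emptyset$, then $\lambda_k^i<0$ for all $i\in D_k$, and $\lambda_k^i\le-\eta\nu_k$ for at least one $i\in D_k$.

5. The inequality $f(x_k+\alpha d_k)\le f_k+\gamma\alpha g_k^Td_k$ holds at $\alpha=\alpha_k$. If the step is full and $\alpha_k<1$, it fails at some $\alpha=\xi_k\in(0,\alpha_k/\rho]$.

These are the assumptions of [6], extended to multiple drops, and we take them as part of the algorithm. Assumption 5 is met by backtracking from $\min\{1,\bar\alpha_k\}$. The sequence is regarded as infinite, and we say there is a *drop* at $k$ if $D_k\neq\emptyset$.

Step 4) can always be carried out, since $a_i^Td_k>0$ implies that $a_i$ is independent of $A_{V_k}$. With $t_k=(\alpha_k,\alpha_k')$ we have $s_{k+1}^i=s_k^i-(a_i^Td_k)t_k$. By induction, $s_k^i\succeq0$ and $t_k\succeq0$, and the constraints in $W_k$ are tight. The same formula shows that the tie-breaking costs only $O(m)$ extra operations per iteration. If $p=0$, ties are broken arbitrarily and we have the ratio test of [6].

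The quantity $e_k$ is the usual stopping criterion. Discarding the negative multipliers gives

$$\chi(x_k)\le(n+1)e_k.\tag{2.1}$$

Writing $h_k=\|x_{k+1}-x_k\|$, assumptions 1 and 5 give

$$f_k-f_{k+1}\ge\gamma\mu\|P_{V_k}g_k\|\,h_k.\tag{2.2}$$

**Definition** The vector $p$ *resolves* a point $x\in\Omega$ if the system $a_i^Ty=p_i$, $i\in S$, is inconsistent for every linearly dependent set $S\subseteq I(x)$. It is *generic* if this holds for every dependent $S\subseteq\{1,\dots,m\}$.

If $p$ resolves $x_k$, the tight constraints at iteration $k$ are independent. If $p$ resolves $x$, it resolves all nearby feasible points. A point with independent active constraints is resolved by every $p$, including $p=0$.

Almost every $p$ allowed in step 0) is generic. Indeed, each dependent $S$ supports a vector $c\ne0$ with $Ac=0$, and consistency requires $c^Tp=0$. This is a nontrivial equation because $c$ cannot be supported in $W_1$. For the same reason, taking $p_i=t^i$ for $i\notin W_1$ gives a generic vector for all but finitely many $t>0$.

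Two constants of $A$ will be needed. Let $\sigma\in(0,1]$ be the least value of $\|P_{W\setminus\{i\}}a_i\|$ over all working sets $W$ and $i\in W$. Let $\mathcal X$ consist of $\mathbb R^n$ and all intersections of subspaces $\operatorname{range}(A_W)$. Choose $H\ge1$ so that

$$\operatorname{dist}\big(v,\ X\cap\operatorname{range}(A_W)\big)\le H\|P_Wv\|\tag{2.3}$$

for all $X\in\mathcal X$, $v\in X$ and working sets $W$. Such an $H$ exists because the two sides are seminorms on $X$ with the same kernel, and there are finitely many pairs $X,W$. Put

$$\Gamma=\frac{2}{\eta\sigma}\Big(1+\frac{2H}{\mu}\Big)^n.$$

**Relaxed Dropping Condition**

> (a) There are a constant $\theta\in[0,1/\Gamma)$ and nonnegative numbers $\tau_k\to0$ such that a drop occurs at $k>1$ only if step $k-1$ was full or $\|r_k\|\le\theta\nu_k+\tau_k$.
>
> (b) Suppose $x_*\in\Omega$, $W\subseteq I(x_*)$ is a working set, and $\nabla f(x_*)+A_W\lambda_*=0$ with some $\lambda_*^i<0$. Then a drop occurs at all sufficiently large $k$ for which $W_k=W$, step $k-1$ was full, and $x_k$ is sufficiently close to $x_*$.

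Every rule satisfying the full step condition of [6] satisfies this one with $\theta=\tau_k=0$. Thus $\Gamma$ need not be known in order to use the results.

We prepare for the main theorem with four lemmas. The first restates Lemmas 1 and 2 of [6], and we include the proof for completeness.

**Lemma 1** Suppose $x_k\to x_*$ along a subsequence. Then $h_k\to0$ along it. If the steps in the subsequence are full, then $P_{V_k}\nabla f(x_*)=0$ for all its large indices, and $r_{k+1}\to0$ along it.

Proof. There are finitely many working sets, so we may suppose $V_k=V$ on the subsequence. Put $g_*=\nabla f(x_*)$. The values $f_k$ decrease to $f(x_*)$. If $P_Vg_*\ne0$, then $h_k\to0$ by (2.2). If $P_Vg_*=0$, then $h_k\le\|d_k\|\to0$ by assumption 2.

For any full step with $\alpha_k<1$, assumption 5 and the mean value theorem give a point $z_k$ between $x_k$ and $x_k+\xi_kd_k$ with $\nabla f(z_k)^Td_k>\gamma g_k^Td_k$. By assumption 1,

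$$\|\nabla f(z_k)-g_k\|>(1-\gamma)\mu\|P_{V_k}g_k\|,\qquad\|z_k-x_k\|\le h_k/\rho.\tag{2.4}$$

Suppose the steps are full and $P_Vg_*\ne0$. By assumption 2, $\|d_k\|$ is eventually bounded away from zero, so $\alpha_k\to0$. Then (2.4) contradicts the continuity of $\nabla f$. Hence $P_Vg_*=0$. Since $W_{k+1}=V$ and $x_{k+1}\to x_*$, assumption 3 gives $r_{k+1}\to0$. ∎

The next lemma moves a vector slightly, so that each of its projections is either zero or large compared with the distance moved.

**Lemma 2** Given $g\in\mathbb R^n$ and $\delta_0\ge0$, there are $\hat g$ and $\delta\le(1+2H/\mu)^n\delta_0$ such that $\|\hat g-g\|\le\delta-\delta_0$ and, for every working set $W$,

$$P_W\hat g=0\qquad\text{or}\qquad\|P_W\hat g\|>2\delta/\mu.$$

Proof. Start with $v_0=g$ and $X_0=\mathbb R^n$. Suppose $v_q\in X_q$ and some $W$ has $0<\|P_Wv_q\|\le2\delta_q/\mu$. Set $X_{q+1}=X_q\cap\operatorname{range}(A_W)$, let $v_{q+1}$ be the projection of $v_q$ onto $X_{q+1}$, and set $\delta_{q+1}=(1+2H/\mu)\delta_q$. By (2.3), $\|v_{q+1}-v_q\|\le\delta_{q+1}-\delta_q$. Since $v_q\notin X_{q+1}$, the dimension falls, so the process stops after at most $n$ stages. Take the final $v_q$ and $\delta_q$. ∎

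We come to the inequality on which the paper rests. It makes no use of the dropping condition or the smoothness of $f$.

**Lemma 3** Suppose $k<k'$, $W_k=W_{k'}$, there is a drop at $k$, and $p$ resolves $x_k,\dots,x_{k'}$. Let $J$ be the set of iterations $j$ with $k\le j<k'$ at which there is a drop. Then

$$\max_{j\in J}\nu_j\le\Gamma\delta_0,\qquad\text{where}\quad\delta_0=\max\Big\{\max_{k\le j<k'}\|g_j-g_k\|,\ \max_{j\in J}\|r_j\|\Big\}.$$

Proof. Apply Lemma 2 to $g_k$ and $\delta_0$. Then $\|g_j-\hat g\|\le\delta$ for $k\le j<k'$. Call a working set *spanning* if $P_W\hat g=0$ and *deficient* otherwise.

First consider the directions $d_j$, $k\le j<k'$. If $V_j$ is spanning, then $\hat g^Td_j=0$. If $V_j$ is deficient and $d_j\ne0$, assumption 1 gives

$$\hat g^Td_j\le\big(-\mu(\|P_{V_j}\hat g\|-\delta)+\delta\big)\|d_j\|<0.\tag{2.5}$$

Next let $j\in J$. Since $P_{W_j}g_j=P_{W_j}r_j$, we have $\|P_{W_j}\hat g\|\le2\delta$. Hence $W_j$ is spanning, and there is a unique $\hat\lambda_j$ with $\hat g+A_{W_j}\hat\lambda_j=0$. For $i\in W_j$ and $Q=P_{W_j\setminus\{i\}}$,

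$$Q\hat g=-\hat\lambda_j^iQa_i,\qquad|\lambda_j^i-\hat\lambda_j^i|\,\|Qa_i\|=\|Q(r_j-g_j+\hat g)\|\le2\delta.$$

If $\hat\lambda_j^i\ne0$, then $W_j\setminus\{i\}$ is deficient. Thus $|\hat\lambda_j^i|\,\|Qa_i\|>2\delta$, and $\lambda_j^i$ has the sign of $\hat\lambda_j^i$. If $\hat\lambda_j^i=0$, then $|\lambda_j^i|\le2\delta/\sigma$.

Now consider the pairs $\phi_j=(\hat g^Tx_j,\ \hat g^Ty_j)$. They satisfy

$$\phi_{j+1}=\phi_j+(\hat g^Td_j)\,t_j\preceq\phi_j.$$

The constraints in $W_k$ are tight at both $k$ and $k'$, so

$$\phi_k=-\sum_{i\in W_k}\hat\lambda_k^i\,(b_i,p_i)=\phi_{k'}.$$

Therefore $\phi_j$ is constant for $k\le j\le k'$. By (2.5), a step in this range with $V_j$ deficient changes neither $x_j$ nor $y_j$.

Suppose, contrary to the lemma, that some $j\in J$ has $\nu_j>\Gamma\delta_0\ge2\delta/(\eta\sigma)$. By assumption 4 and the comparison of multipliers above, $\hat\lambda_j^i\le0$ for all $i\in D_j$, with strict inequality for at least one $i$. So $V_j$ is deficient.

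Let $l$ be the first index after $j$ with $W_l$ spanning. Then $l\le k'$. Drops in $J$ occur only from spanning sets, so there are none strictly between $j$ and $l$. Consequently the sets $V_j\subseteq\dots\subseteq V_{l-1}$ are all deficient, and $(x_l,y_l)=(x_j,y_j)$. All constraints in $W_j\cup W_l$ are thus tight at iteration $j$, and so they are independent. The representation of $\hat g$ by their normals is unique, and $W_l$ is spanning. Hence $W_l$ contains the support of $\hat\lambda_j$.

Let $S$ be the part of that support outside $V_{l-1}$. It is nonempty because $V_{l-1}$ is deficient. It lies in $D_j$, so $\hat\lambda_j^i<0$ for $i\in S$. Its members were added at step $l-1$, so $a_i^Td_{l-1}>0$ for $i\in S$. Therefore

$$\hat g^Td_{l-1}=-\sum_{i\in S}\hat\lambda_j^i\,a_i^Td_{l-1}>0,$$

which contradicts (2.5). ∎

The last step, that the dropped constraints cannot all return, is a form of an argument used by Lawson and Hanson [18] for least squares problems.

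**Lemma 4** Suppose part (a) of the dropping condition holds, and $x_*$ is a cluster point resolved by $p$. For every $\varepsilon>0$ there are a neighborhood $U$ of $x_*$ and an index $K$ with the following property. If $k\ge K$, the points $x_k,\dots,x_{k'}$ lie in $U$, and iterations $k+1,\dots,k'$ include more than $N$ drops, then $e_j\le\varepsilon$ at one of these iterations.

Proof. If not, there is a sequence of such stretches, with first indices tending to infinity and iterates tending uniformly to $x_*$, on which $e_j>\varepsilon$ throughout. Eventually $p$ resolves all their iterates. In each stretch two drops occur from the same working set. Let $J$ be the corresponding set in Lemma 3, and $\bar\nu=\max_{j\in J}\nu_j$.

The gradients in a stretch differ by $o(1)$. By Lemma 1, $\|r_j\|=o(1)$ uniformly over those $j\in J$ that follow a full step. Together with (a), this gives $\|r_j\|\le\theta\bar\nu+o(1)$ for all $j\in J$. Lemma 3 yields $\bar\nu\le\Gamma\theta\bar\nu+o(1)$. Since $\Gamma\theta<1$, we get $\bar\nu\to0$ and then $\max_{j\in J}e_j\to0$, a contradiction. ∎

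We also need a count. Put

$$T=(n+1)(N+1).$$

If each full step among steps $k,\dots,k+T-1$ is followed by a drop, then iterations $k+1,\dots,k+T$ include more than $N$ drops. Indeed, if none of $j+1,\dots,j+n+1$ had a drop, steps $j,\dots,j+n$ would all be blocked, and $W_{j+n+1}$ would have more than $n$ members.

**Theorem 1** Let $f\in C^1(\mathbb R^n)$, and let Algorithm 1 use a rule satisfying the relaxed dropping condition. Then every cluster point resolved by $p$ is a Kuhn-Tucker point. In particular, if $p$ is generic, every cluster point is a Kuhn-Tucker point, with no assumption on the constraints.

Proof. Suppose $x_*$ is a resolved cluster point which is not a Kuhn-Tucker point. For feasible $x$ near $x_*$ we have $I(x)\subseteq I(x_*)$, so $\chi$ is bounded away from zero near $x_*$. By (2.1) there is an $\varepsilon>0$ such that $e_j>\varepsilon$ whenever $x_j$ is near $x_*$.

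Take a subsequence with $x_k\to x_*$. Applying Lemma 1 repeatedly, $x_{k+1},\dots,x_{k+T}$ also tend to $x_*$. Let $k$ be a large index in the subsequence, and suppose step $j$ is full, where $k\le j<k+T$. Then $W_{j+1}=V_j\subseteq I(x_*)$, and by Lemma 1 there is a $\lambda_*$ with $\nabla f(x_*)+A_{W_{j+1}}\lambda_*=0$. Some component of $\lambda_*$ is negative, since $x_*$ is not a Kuhn-Tucker point. As there are finitely many working sets, part (b) forces a drop at $j+1$ once $k$ is large enough.

Thus iterations $k+1,\dots,k+T$ include more than $N$ drops. By Lemma 4, one of them has $e_j\le\varepsilon$, a contradiction. ∎

Theorem 1 of [6] is the special case of $p=0$, single drops, no drop after a blocked step, and independent active constraints at $x_*$.

The hypothesis on $p$ cannot simply be omitted. Take a linear program with objective $c^Tz$ on which the simplex method cycles at a nonoptimal vertex [2]. Add a free variable $w$, and let $f(z,w)=c^Tz+w^4$. Start at that vertex with $w$ small and positive, and use $p=0$, least squares multipliers and $d_k=-P_{V_k}g_k$. Drop a constraint after each full step, choosing the dropped and added constraints as in the cycle. This is admissible for small $\eta$. Full steps that decrease $w$ then alternate with the pivots of the cycle. The objective decreases strictly at every second step, yet the limit is not a Kuhn-Tucker point. So an anti-cycling device that is reset whenever $f$ decreases would not suffice.

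Some bound on $\theta$ is also necessary. Minimize $-u-v-w$ subject to $u,v\ge0$, starting from $(1,0,0)$ with the bound on $v$ in the working set. Drop at every iteration, and alternate the directions $(-2,1,4)$ and $(1,-2,4)$. With least squares multipliers, $\|r_k\|=\sqrt2\,\nu_k$ for all $k$. All steps are blocked, and the iterates converge to $(0,0,4)$, which is not a Kuhn-Tucker point.

When the iterates converge, they also stop zigzagging, in the sense that they settle on the face exposed by the negative gradient. Burke and Moré [5] studied this form of identification for sequences whose projected gradients tend to zero.

**Theorem 2** Under the hypotheses of Theorem 1, suppose $x_k\to x_*$ and $p$ resolves $x_*$. Then for all large $k$, every constraint with a positive component in some Kuhn-Tucker multiplier at $x_*$ is active at $x_k$. If some multiplier is positive on all of $I(x_*)$, then $I(x_k)=I(x_*)$ for all large $k$.

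Proof. Put $g_*=\nabla f(x_*)$ and $\psi_k=g_*^T(x_k-x_*)$. By Theorem 1 a Kuhn-Tucker multiplier $\lambda_*$ exists, and for any such multiplier

$$\psi_k=\sum_i\lambda_*^i(b_i-a_i^Tx_k)\ge0.$$

For large $k$ we have $g_*^Td_k\le0$. This is an equality if $P_{V_k}g_*=0$, and otherwise follows from assumption 1 and $g_k\to g_*$. So $\psi_k$ is eventually nonincreasing.

Moreover $\liminf\|r_k\|=0$. This follows from Lemma 4 if there are infinitely many drops. Otherwise all steps are eventually full, and it follows from Lemma 1. Hence there are arbitrarily large $k$ with $P_{W_k}g_*=0$ and $W_k\subseteq I(x_*)$, and at these $\psi_k=0$. Thus $\psi_k=0$ for all large $k$, which gives both statements. ∎

## 3. Bounds on the Number of Iterations

To obtain rates we strengthen the assumptions as follows.

6. For a constant $M\ge1$,
$$M^{-1}\|P_{V_k}g_k\|\le\|d_k\|\le M\|P_{V_k}g_k\|,\qquad\|r_k\|\le M\|P_{W_k}g_k\|.$$

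7. The gradient has Lipschitz constant $L$ on a convex set containing the iterates and the points $x_k+\xi_kd_k$.

8. Part (a) of the dropping condition holds with $\tau_k=0$. For a constant $\theta'>0$, a drop occurs at $k$ whenever step $k-1$ was full and $\|r_k\|<\theta'\nu_k$.

Assumptions 1, 2, 3 and 6 hold when the direction and multipliers come from a quadratic model whose Hessians have eigenvalues in a fixed interval of positive numbers. Assumptions 3 and 8 imply part (b) of the dropping condition.

By (2.2) and assumption 6, every step satisfies

$$h_j\le c_0(f_j-f_{j+1})^{1/2},\qquad c_0=\big(M/(\gamma\mu)\big)^{1/2}.\tag{3.1}$$

For a full step we have $\|P_{V_j}g_j\|\le Mh_j$ if $\alpha_j=1$, and otherwise (2.4) applies. Also $\|r_{j+1}\|\le M(\|P_{V_j}g_j\|+Lh_j)$. Therefore every full step satisfies

$$\max\{\|P_{V_j}g_j\|,\ \|r_{j+1}\|\}\le c_1h_j,\qquad c_1=M\Big(L+\max\Big\{M,\frac{L}{\rho\mu(1-\gamma)}\Big\}\Big).\tag{3.2}$$

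**Theorem 3** Suppose assumptions 1–8 hold and $p$ resolves every iterate, as it does if it is generic. Then for every $k$,

$$\min_{k<j\le k+T}e_j^2\le C\,(f_k-f_{k+T}),\qquad C=Tc_0^2c_1^2\max\Big\{\frac1{\theta'},\frac{\Gamma}{1-\Gamma\theta}\Big\}^2.$$

Proof. Let $\Lambda=h_k+\dots+h_{k+T-1}$. By (3.1) and the Cauchy-Schwarz inequality,

$$\Lambda^2\le Tc_0^2(f_k-f_{k+T}).\tag{3.3}$$

Suppose some full step $j$, with $k\le j<k+T$, is not followed by a drop. Then $\|r_{j+1}\|\le c_1\Lambda$ by (3.2), and $\nu_{j+1}\le c_1\Lambda/\theta'$ by assumption 8. Since $\Gamma\geq1$, the result follows.

Otherwise iterations $k+1,\dots,k+T$ include more than $N$ drops, and two of them occur from the same working set. Let $J$ be the corresponding set in Lemma 3, and $\bar\nu=\max_{j\in J}\nu_j$. The gradients involved differ by at most $L\Lambda\le c_1\Lambda$. By (3.2) and assumption 8, $\|r_j\|\le\theta\bar\nu+c_1\Lambda$ for $j\in J$. Lemma 3 gives $\bar\nu\le\Gamma(\theta\bar\nu+c_1\Lambda)$. Hence $e_j\le\Gamma c_1\Lambda/(1-\Gamma\theta)$ for $j\in J$, and (3.3) completes the proof. ∎

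The constants $T$ and $C$ do not depend on $b$ or $p$. The bound therefore does not deteriorate as a nondegenerate problem approaches a degenerate one through changes in $b$.

**Corollary** In addition to the hypotheses of Theorem 3, suppose $f_{\inf}=\inf_\Omega f$ is finite. Put $C'=(n+1)^2C$.

(i) For every $\varepsilon>0$ there is a $k\le1+T+TC(f_1-f_{\inf})\varepsilon^{-2}$ with $e_k\le\varepsilon$.

(ii) Suppose $\chi(x)^2\ge\kappa(f(x)-f_{\inf})$ on $\Omega$ for some $\kappa>0$, as holds if $f$ is strongly convex. Then $f_{k+T}-f_{\inf}\le(1+\kappa/C')^{-1}(f_k-f_{\inf})$ for all $k$.

(iii) Suppose $x_*$ is a cluster point, and $|f(x)-f(x_*)|^\omega\le c\,\chi(x)$ for all feasible $x$ near $x_*$, where $c>0$ and $\omega\in(0,1)$. Then $\sum h_k<\infty$ and $x_k\to x_*$.

The inequality in (iii) holds at every Kuhn-Tucker point if $f$ is real analytic or semialgebraic [4, Theorem 3.1]. The proof of (iii) adapts the argument of [1].

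Proof. For (i), sum Theorem 3 over consecutive blocks of $T$ steps. For (ii), combine it with (2.1) and $f_j\ge f_{k+T}$ for $j\le k+T$.

For (iii), fix $k$ and put $u_q=f_{k+qT}-f(x_*)\ge0$. Let $\Lambda_q$ be the length of the path from $x_{k+qT}$ to $x_{k+(q+1)T}$. By (3.3), $\Lambda_q\le c_0T^{1/2}(u_q-u_{q+1})^{1/2}$. If this block lies in the neighborhood where the inequality holds, Theorem 3 gives

$$u_{q+1}^\omega\le c\sqrt{C'}\,(u_q-u_{q+1})^{1/2}.$$

When $u_{q+1}\ge u_q/2>0$, this and the concavity of $u^{1-\omega}$ imply

$$(u_q-u_{q+1})^{1/2}\le2c\sqrt{C'}\,\frac{u_q-u_{q+1}}{u_q^{\omega}}\le\frac{2c\sqrt{C'}}{1-\omega}\big(u_q^{1-\omega}-u_{q+1}^{1-\omega}\big).$$

In the remaining case, $(u_q-u_{q+1})^{1/2}\le4(u_q^{1/2}-u_{q+1}^{1/2})$. So $\Lambda_q\le\Psi(u_q)-\Psi(u_{q+1})$, where $\Psi(u)$ is a fixed multiple of $u^{1-\omega}+u^{1/2}$.

Choose $k$ so that $\|x_k-x_*\|+\Psi(u_0)+c_0(Tu_0)^{1/2}$ is less than the radius of the neighborhood. By induction all blocks lie in the neighborhood, and $\sum\Lambda_q\le\Psi(u_0)$. The sequence therefore converges, and its limit is $x_*$. ∎

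The exponent in (i) cannot be lowered, even for unconstrained steepest descent [8]. Nor can $T$ in Theorem 3 be replaced by a polynomial in $m$ and $n$. For suitable $\eta$ the algorithm can follow the simplex path on a Klee-Minty cube [16]. Scaling $b$ toward zero makes the decrease along that path arbitrarily small without changing the multipliers.

For uniformly nondegenerate constraints, however, the rules of [6] avoid the exponential factors altogether. The proof uses a count like the one for drop steps in Frank-Wolfe methods [17].

**Theorem 4** Suppose assumptions 1–8 hold and $f_{\inf}$ is finite. Suppose constraints are dropped one at a time, and never directly after a blocked step. Suppose there is a $\beta>0$ such that, at each $x\in\Omega$, the constraints with $b_i-a_i^Tx<\beta$ are independent. Given $\varepsilon>0$, put

$$\zeta=\min\{\theta',\ \mu\sigma\eta/3\},\qquad h=\min\{\beta,\ \zeta\varepsilon/c_1\}.$$

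Then $e_k\le\varepsilon$ for some $k\le3n+12+12c_0^2(f_1-f_{\inf})/h^2$.

Proof. Suppose $e_j>\varepsilon$ for all $j\le K$. Call step $j$ *long* if $h_j\ge h$ and *short* otherwise. We claim that if step $j-1$ is short and full, $j+1\le K$, and steps $j$ and $j+1$ are short, then both are blocked.

By (3.2), $\|r_j\|<\zeta\varepsilon$, so $\nu_j>\varepsilon$. By assumption 8 a constraint $i$ is dropped at $j$, and $\lambda_j^i\le-\eta\varepsilon$. Since $P_{V_j}g_j=P_{V_j}(r_j-\lambda_j^ia_i)$,

$$\|P_{V_j}g_j\|\ge(\sigma\eta-\zeta)\varepsilon\ge\zeta\varepsilon/\mu.$$

By (3.2), the short step $j$ must be blocked. Also

$$-\lambda_j^i\,a_i^Td_j=g_j^Td_j-r_j^Td_j\le\big(\|r_j\|-\mu\|P_{V_j}g_j\|\big)\|d_j\|\le0,$$

so $i$ is not added back. Since $b_i-a_i^Tx_{j+1}\le h_j<\beta$, the set $W_{j+1}\cup\{i\}$ is independent. There is no drop at $j+1$, so

$$\|P_{V_{j+1}}g_{j+1}\|\ge\sigma\eta\varepsilon-\|r_j\|-Lh_j\ge(\sigma\eta-2\zeta)\varepsilon\ge\zeta\varepsilon.$$

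Hence step $j+1$ is blocked too, which proves the claim.

Among the first $K$ steps, let $n_L$ be long, $n_F$ be short and full, and $n_B$ be blocked. There are at most $1+n_F+n_L$ drops, so $n_B\le n+1+n_F+n_L$. By the claim, all but at most $2+2n_L$ of the short full steps are followed by a pair of blocked steps, and these pairs are disjoint. Thus $2(n_F-2-2n_L)\le n_B$.

It follows that $n_F\le n+5+5n_L$ and $K\le n_L+n_F+n_B\le3n+11+12n_L$. Finally, $n_L\le c_0^2(f_1-f_{\inf})/h^2$ by (3.1). ∎

For bound constraints with distinct lower and upper bounds, $\sigma=1$ and $\beta$ can be taken as half the smallest width. The dimension then appears explicitly only in the term $3n$.

## 4. Application to Other Dropping Rules

Rosen's rule [20] drops a constraint when the projected gradient is at most a fixed multiple of the largest negative multiplier in absolute value, whether or not the last step was blocked. With least squares multipliers this is the test $\|r_k\|\le\theta\nu_k$, made when $\nu_k>0$. For $0<\theta<1/\Gamma$ it satisfies assumption 8, so with a generic $p$ our results apply to any admissible directions and any constraints. For the projected gradient direction and nondegenerate constraints, Du and Zhang [11] need no upper bound on the threshold. The second example in Section 2 shows that general directions do need one. For Theorem 1, positive thresholds tending to zero can be used in place of a bound involving $\Gamma$, provided part (b) is enforced after full steps.

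Rules of the kind proposed by Goldfarb [14] and by Murtagh and Sargent [19] use a quadratic model with Hessian $B_k$. They compare the model decrease $\Delta_k$ on the current subspace with the additional decrease available from dropping constraint $i$, which is

$$\frac{(\lambda_k^i)^2}{2\,[(A_{W_k}^TB_k^{-1}A_{W_k})^{-1}]_{ii}}.$$

Let $E_k$ be the largest such quantity over the negative multipliers, and drop the corresponding constraint when $\Delta_k\le\theta_0E_k$. Byrd and Shultz proved convergence only after adding their full step requirement to this test.

Suppose the eigenvalues of $B_k$ lie in a fixed interval of positive numbers. Then $\Delta_k$ is bounded above and below by positive multiples of $\|r_k\|^2$, and $E_k$ by positive multiples of $\nu_k^2$. Assumptions 4 and 8 therefore hold for all sufficiently small $\theta_0>0$. For these thresholds, Theorems 1–3 apply with no full step requirement.

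Finally we consider the rule of Fletcher [12].

**Fletcher's Dropping Rule**

> Drop at $k$ if and only if $\nu_k>0$ and $\Delta_k\le f_{l(k)}-f_k$, where $l(k)$ is the last earlier iteration with a drop, or $1$ if there is none.

We admit equality in the test, since otherwise the method could halt at a vertex reached by steps of length zero. Fletcher proved convergence for uniformly convex objectives. Without convexity, Theorem 3 of [6] gives one Kuhn-Tucker cluster point, assuming a bounded level set and independent active constraints. The rule need not satisfy part (b) of our condition, but Lemma 4 is enough to treat all cluster points.

**Theorem 5** Let $f\in C^1(\mathbb R^n)$, and let Algorithm 1 use Fletcher's rule. Suppose assumption 6 holds and

$$M^{-1}\|P_{W_k}g_k\|^2\le\Delta_k\le M\|P_{W_k}g_k\|^2.$$

Then every cluster point resolved by $p$ is a Kuhn-Tucker point.

Proof. Let $x_*$ be such a cluster point, so that $f_k\downarrow f(x_*)$. At a drop, $\|r_k\|^2\le M^3(f_{l(k)}-f_k)$. If there are infinitely many drops, the right side tends to zero along them. Thus part (a) holds with $\theta=0$.

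Suppose $x_*$ is not a Kuhn-Tucker point. By (2.1) and Lemmas 1 and 4, we can choose $\varepsilon>0$, a ball $U$ about $x_*$, and an index $K$ with the following property. Whenever $k\ge K$ and $x_k,\dots,x_{k'}\in U$, the iterations $j=k+1,\dots,k'$ all have $e_j>\varepsilon$, they include at most $N$ drops, and those that follow a full step have $\|r_j\|\le\varepsilon$.

Call such an iteration *quiet* if it follows a full step and has no drop. At a quiet iteration $\nu_j>0$, so

$$\Delta_j>f_{l(j)}-f_j.\tag{4.1}$$

At most $n$ blocked steps can occur without an intervening drop. Hence at most $N+n(N+1)<T$ of the iterations are not quiet, and the quiet ones form at most $T$ runs.

Consider a run starting at iteration $q$, and put $F_j=f_q-f_j$. In the run, (4.1) gives $M\|P_{V_j}g_j\|^2\ge F_j$. Using (2.2) and (3.1),

$$h_jF_{j+1}^{1/2}\le h_jF_j^{1/2}+h_j(F_{j+1}-F_j)^{1/2}\le c_2(F_{j+1}-F_j),$$

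where $c_2=c_0+M^{1/2}/(\gamma\mu)$. It follows that $h_j\le2c_2(F_{j+1}^{1/2}-F_j^{1/2})$, and this also holds if $F_{j+1}=0$, since then $h_j=0$.

With $u=f_k-f(x_*)$, each run therefore has path length at most $2c_2u^{1/2}$. Each other step has length at most $c_0u^{1/2}$. The whole path from $x_k$ to $x_{k'+1}$ has length at most $T(c_0+2c_2)u^{1/2}$.

Choose $k\ge K$ so that this bound plus $\|x_k-x_*\|$ is less than the radius of $U$. Then the iterates never leave $U$, and their path has finite length, so $x_j\to x_*$. Eventually every iteration is quiet and every step is full. By Lemma 1, $\Delta_j\to0$.

The right side of (4.1) is eventually nonnegative and nondecreasing, so it is eventually zero. Then $h_j=0$ by (3.1). But (4.1) also gives $\Delta_j>0$, so $d_j\ne0$, and a full step has $\alpha_j>0$. This is a contradiction. ∎

To summarize, one generic tie-breaking vector makes nondegeneracy unnecessary for the strategies of Byrd and Shultz, for Fletcher's rule, and for the classical ratio tests with small thresholds, under the stated conditions on directions and multipliers. We have not tried to optimize $\Gamma$, and the largest safe threshold for a given constraint matrix remains to be determined.
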